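\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,algorithm}

\makeatletter
\renewcommand{\fnum@algorithm}{\fname@algorithm}
\makeatother

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\DDD}{\mathcal D}
\newcommand{\LLL}{\mathcal L}
\newcommand{\GGG}{\mathcal G}
\newcommand{\error}{{\rm error}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\bx}{{\rm box}}
\newcommand{\comb}{{\tt COMB}}
\newcommand{\cell}{{\tt CELL}}

\begin{document}

\title{Locally Private Learning of Geometric Concepts:\\ The Optimal Tradeoff Between Samples and Rounds}
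\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many users are needed to learn geometric concepts with local differential privacy in a given number of rounds. For halfspaces over a grid of $N$ points in any fixed dimension $m\geq2$, and for every $r$, the sample complexity of $r$-round $\eps$-locally private PAC learning is $\tilde\Theta\big(N^{\frac{m-1}{m+r-1}}/\eps^2\big)$. Over the planar grid $[d]\times[d]$ this is $\tilde\Theta\big(d^{2/(r+1)}/\eps^2\big)$. The upper bound is achieved by an efficient protocol, which also learns unions of polygons with $k$ edges to error $\alpha$ at the cost of a $\poly(k/\alpha)$ factor. The lower bound holds for fully interactive protocols, arbitrary hypotheses, and any constant error below $1/2$.
\end{abstract}

\section{Introduction}

A differentially private learner~\cite{DMNS06,KLNRS08} must produce an accurate classifier while revealing little about any one training example. Kaplan, Mansour, Matias, and Stemmer~\cite{KMMS19} studied this task for geometric concepts, with location data in mind. Every user knows her position and whether it lies in some unknown region, such as a flooded area, and the goal is to recover the region. They showed that a union of polygons with $k$ edges over the grid $[d]^2$ can be learned efficiently from $\tilde O(\frac{1}{\alpha\eps}k\log d)$ examples. The dependence on $d$ has since been reduced to roughly $\log^*d$, by the halfspace learner of~\cite{NTY25} together with the closure theorem of~\cite{ABMS20}.

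All of these algorithms need a trusted curator who sees the exact positions. Systems such as RAPPOR~\cite{EPK14} dispense with the curator by working in the {\em local} model, where users randomize their own reports. We use the most permissive form of this model, in which a user may speak in every round.

\begin{definition}[\cite{KLNRS08,JMNR19}]\label{def:LDP}
An {\em $r$-round protocol} is run by $n$ users, where user $i$ holds an input $z_i$. In each round every user sends a randomized message, which may depend on her input, on public coins, and on all messages of earlier rounds. The output is computed from the transcript $T$ of coins and messages. The protocol is {\em $\eps$-locally private} if for all input vectors $S,S'$ that differ in one entry and every set $F$ of transcripts,
$$\Pr[T(S)\in F]\leq e^{\eps}\cdot\Pr[T(S')\in F].$$
\end{definition}

In this model both users and rounds are scarce, since every round means waiting for a large population of devices to respond. It is known that one round can be exponentially weaker than many~\cite{KLNRS08,DF19,DF20}. Much less is known about the range in between. If we can afford two rounds, or five, how many users does it take to find the flooded area? In this work we answer this question, up to logarithmic factors, for every number of rounds and in every fixed dimension.

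\subsection{A One-Round Learner and Existing Techniques}

Suppose that we list the points of $[d]^2$ column by column. A halfplane is then a union of at most $d$ intervals of the list. One round with $n$ users lets us estimate the probability of any interval to within roughly $1/\sqrt n$, and the errors of different intervals behave like independent noise. We can therefore estimate the error of every halfplane to within roughly $\sqrt{d/n}$, so that $n\approx d$ users suffice for learning. In dimension $m$ the same argument gives $n\approx d^{m-1}=N^{1-1/m}$, where $N=d^m$. This is the square of the worst-case discrepancy of halfspaces on $N$ points, a quantity that Muthukrishnan and Nikolov~\cite{MN12} connected to private range counting. When coordinates are machine words, such a bound is useless.

With one round, a polynomial dependence on $d$ is unavoidable. Daniely and Feldman~\cite{DF19} showed that one-round learning requires a number of users polynomial in the margin complexity of the class, and by a result of Hatami, Hosseini, and Lovett~\cite{HHL20} the margin complexity of halfplanes over $[d]^2$ is $d^{\Omega(1)}$. Edmonds, Nikolov, and Ullman~\cite{ENU20} characterized one-round query release and agnostic learning by a factorization norm. Dagan and Feldman~\cite{DF20} proved a one-round lower bound for large-margin halfspaces in high dimension. They asked what can be done in a small number of rounds, and pointed out that the question was open also for halfspaces with no margin assumption.

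These arguments rely on the reports being specified before any data is seen. Separations between consecutive numbers of rounds are known for pointer chasing~\cite{JMR20}, where the order of the rounds is built into the problem. For halfspaces, we are not aware of earlier work that determines the exponent of $d$ for any $r\geq2$.

\subsection{Our Results}

Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $m\geq2$ and $\alpha\in(0,\frac12)$. Let $d\geq2$, $r\geq1$, $\eps\in(0,1]$, and $N=d^m$. The smallest number of users with which an $r$-round $\eps$-locally private protocol can $(\alpha,\frac13)$-PAC learn halfspaces over $[d]^m$ is\footnote{The notation $\tilde\Theta$ hides constants that depend on $m$ and $\alpha$, and a power of $\log d$ that depends only on $m$. Nothing that is hidden depends on $r$.}
$$\tilde\Theta\left(\frac{1}{\eps^2}\cdot N^{\frac{m-1}{m+r-1}}\right).$$
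\end{theorem}

In the plane, one, two, three, and four rounds thus require about $d$, $d^{2/3}$, $d^{1/2}$, and $d^{2/5}$ users. A polylogarithmic sample, as in~\cite{KMMS19}, becomes possible at $\Theta(\log d/\log\log d)$ rounds. The upper bound holds for a much richer class than halfspaces.

\begin{theorem}[informal]\label{thm:introUpper}
For every $r$ there is an efficient $r$-round $\eps$-locally private $(\alpha,\beta)$-PAC learner for unions of polygons with $k$ edges over $[d]^2$ that uses $\frac{1}{\eps^2}d^{2/(r+1)}\cdot\poly(k,\frac1\alpha,\log\frac d\beta)$ users, each of whom speaks once. The same holds for arbitrary Boolean combinations of $k$ halfspaces in any fixed dimension, with the exponent of Theorem~\ref{thm:main}.
\end{theorem}

To see where the exponent comes from, partition the grid into about $K^m$ blocks of equal size, so that every hyperplane cuts only about $K^{m-1}$ of them. With $K^{m-1}$ users we can estimate the probability of every halfspace, apart from its mass in the blocks that it cuts. For some hyperplanes this undecided mass is large. However, a greedy covering argument finds a few hyperplanes whose blocks contain nearly all the undecided mass of {\em every} hyperplane. These blocks hold about a $1/K$ fraction of the grid, and the next round repeats the process on them alone. In the last round we need the blocks to be single points. This requires $N/K^{r-1}=K^m$, and hence $K^{m-1}=N^{(m-1)/(m+r-1)}$.

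The lower bound shows that no round can make more progress than this. We place the examples next to a random hyperplane that is chosen in $r+1$ steps, each $K$ times finer than the last, and prove that the reports of round $j$ can be simulated from the first $j$ steps. There are two obstacles to obtaining the exact exponent. First, the examples must lie in a slab that is much thinner than the spacing of the grid, so a continuous calculation cannot just be rounded to the grid. We work with pairs of grid points directly, and the randomness of the hyperplane supplies the equidistribution that we need. Second, a protocol with $n$ users can fit a hyperplane to the data by regression, gaining a factor of $n^{\Omega(1)}$ in precision in a single round. In high dimension this is far more than the $n^{1/(m-1)}$ that we can allow. We defeat such protocols by adding, at every scale, a light band of examples that cancels the low-order moments of all the finer scales.

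Because the exponent is sharp in every dimension, we also obtain an answer to the question of Dagan and Feldman for general halfspaces and constantly many rounds.

\begin{corollary}\label{cor:cube}
Fix $r\geq1$, $\alpha\in(0,\frac12)$, and $\eps\in(0,1]$. The sample complexity of $r$-round $\eps$-locally private $(\alpha,\frac13)$-PAC learning of halfspaces over $\{0,1\}^b$ is $2^{(1\pm o(1))b}$.
\end{corollary}

That is, no constant number of rounds improves on the exponent of the protocol that collects a noisy histogram of the entire cube. With polynomially many rounds, $\poly(b)$ users suffice~\cite{DV04,KLNRS08}.

\section{Preliminaries}\label{sec:prelim}

Throughout, the dimension $m\geq2$ is fixed, and constants in $O(\cdot)$ and $\poly(\cdot)$ may depend on it. We assume that $\eps\leq1$. A concept over a finite domain $X$ is a function $X\to\{\pm1\}$, which we identify with the set of points that it labels $+1$. For a signed measure $\mu$ on a finite set we write $\mu(\phi)=\sum_z\mu(z)\phi(z)$. A {\em test} is a function with values in $[-1,1]$.

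\begin{definition}[PAC learner~\cite{Valiant84}]
For a distribution $\DDD$ over $X\times\{\pm1\}$, let $\error_\DDD(h)=\Pr_{(p,\sigma)\sim\DDD}[h(p)\neq\sigma]$. A protocol is an {\em $(\alpha,\beta)$-PAC learner} for a class $C$ if the following holds for every $\DDD$ on which some $c\in C$ has error zero. When the inputs of the users are drawn independently from $\DDD$, with probability at least $1-\beta$ the protocol outputs a hypothesis $h:X\to\{\pm1\}$ with $\error_\DDD(h)\leq\alpha$.
\end{definition}

\subsection{Halfspaces and partitions}

Let $\comb_k$ be the class of all Boolean functions of at most $k$ halfspaces, restricted to $[d]^m$. A union of polygons with $k$ edges in total belongs to $\comb_{2k}$: take the two closed halfplanes bounded by the line of each edge. Let $\cell$ be the class of intersections of at most $2m+1$ halfspaces, restricted to $[d]^m$. On a finite set, open and closed halfspaces define the same concepts, so $\cell$ contains every relatively open simplex. The arrangement of $k$ hyperplanes within a box can be triangulated using $O(k^m)$ relatively open simplices~\cite[Chapter~6]{Mat02}. This gives the following.

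\begin{observation}\label{obs:triangulate}
Every concept in $\comb_k$ is a disjoint union of $O(k^m)$ concepts from $\cell$.
\end{observation}

A hyperplane {\em crosses} a relatively open simplex if it meets the simplex without containing it. If it does not cross the simplex, then each halfspace that it bounds is constant on the simplex.

\begin{theorem}[Simplicial partitions~\cite{Mat92}]\label{thm:partition}
Let $P\subset\R^m$ be finite and let $1\leq t\leq|P|$. One can partition $P$, in polynomial time, into at most $t$ classes $P_i$ of size $O(|P|/t)$, and enclose each $P_i$ in a relatively open (possibly unbounded) simplex $\Delta_i$, so that every hyperplane crosses $O(t^{1-1/m})$ of the simplices.
\end{theorem}

\begin{theorem}[Spanning paths~\cite{CW89}]\label{thm:path}
Any set of at most $t$ points in $\R^m$ can be ordered, in polynomial time, so that every halfspace separates $O(t^{1-1/m})$ pairs of consecutive points.
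\end{theorem}

\begin{theorem}[Counting lattice points~\cite{Bar94}]\label{thm:count}
In fixed dimension, the number of integer points in a rational polytope can be computed in polynomial time.
\end{theorem}

\subsection{Local differential privacy}

Our learner accesses the data only through the following standard protocol, which combines dyadic intervals with random signs (see~\cite{BS15,CKS19}).

\begin{lemma}\label{lem:intervals}
Let $t\geq2$, and let each of $n$ users hold an independent sample from a distribution $\pi$ over $\{0,1,\dots,t\}$. There is a one-round $\eps$-locally private protocol that yields, for every $I\subseteq[t]$, an estimate $\hat\pi(I)$ computable in time $\poly(n,t)$, with $\hat\pi(\emptyset)=0$. If $I$ is a union of at most $q$ intervals, then
$$\Pr\big[|\hat\pi(I)-\pi(I)|>\tau\big]\leq2\exp\left(-\Omega\left(\frac{n\eps^2\tau^2}{q\log^3t}\right)\right).$$
\end{lemma}

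\begin{proof}
Let $\ell=1+\lceil\log_2t\rceil$, and consider vectors indexed by the dyadic subintervals of $[2^{\ell-1}]$. A user forms the indicator vector $v$ of the dyadic intervals containing her input, which has at most $\ell$ ones. She sends a uniformly random sign vector $g$ and a bit $b\in\{\pm1\}$ with $\E[b\mid g]=\eps\langle g,v\rangle/(3\ell)$. This is private because $(1+\eps/3)/(1-\eps/3)\leq e^\eps$.

Write $I$ as a disjoint union of at most $2q\ell$ dyadic intervals, with indicator vector $a$, and let $\hat\pi(I)$ be the average of $Y=3\ell b\langle g,a\rangle/\eps$ over the users. Then $\E Y=\E\langle v,a\rangle=\pi(I)$. As $|Y|=3\ell|\langle g,a\rangle|/\eps$, the variable $Y$ is subgaussian with parameter $O(\ell\sqrt{q\ell}/\eps)$, and the tail bound follows.
\end{proof}

For the lower bound we consider an arbitrary $\eps$-locally private protocol whose public coins have been fixed. We take messages to range over countable sets. The next lemma adapts an inequality of Duchi, Jordan, and Wainwright~\cite{DJW18} to users who may have spoken before.

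\begin{lemma}\label{lem:KL}
Let $T$ be a possible transcript of the first $j-1$ rounds. If the inputs are drawn independently from $\DDD$, then the messages of round $j$ are independent given $T$. Let $Q^{i,T}_\DDD$ denote the conditional distribution of the message of user $i$. There is a distribution $\Phi^{i,T}$ over tests such that for all $\DDD$ and $\DDD'$,
$$\KL\big(Q^{i,T}_{\DDD'}\,\big\|\,Q^{i,T}_{\DDD}\big)\leq O(\eps^2)\cdot\E_{\phi\sim\Phi^{i,T}}\big[(\DDD(\phi)-\DDD'(\phi))^2\big].$$
\end{lemma}

\begin{proof}
The probability of $T$ on inputs $z_1,\dots,z_n$ is a product with one factor for each user. Fix an input $z_0$, and let $\Lambda(z)$ be the factor of user $i$ on input $z$, divided by her factor on input $z_0$. Given $T$, the inputs and private coins of different users are independent, and $z_i$ has distribution proportional to $\DDD(z)\Lambda(z)$. Let $q(a)$ be the probability that the next message of user $i$ is $a$ when her input is $z_0$, and let $\Lambda_a$ be her ratio after this message is appended. Then
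$$Q^{i,T}_\DDD(a)=q(a)\cdot\DDD(\Lambda_a)/\DDD(\Lambda).$$
By privacy, $\Lambda$ and $\Lambda_a$ take values in $[e^{-\eps},e^\eps]\subseteq[1/e,e]$, a range in which division is Lipschitz. Bounding $\KL$ by the $\chi^2$-divergence, we get
$$\KL\big(Q^{i,T}_{\DDD'}\,\big\|\,Q^{i,T}_{\DDD}\big)\leq O(1)\cdot\sum_aq(a)\Big[(\DDD(\Lambda_a)-\DDD'(\Lambda_a))^2+(\DDD(\Lambda)-\DDD'(\Lambda))^2\Big].$$
Let $\Phi^{i,T}$ output $(\Lambda-1)/(2\eps)$ with probability $1/2$, and otherwise output $(\Lambda_a-1)/(2\eps)$ for $a\sim q$.
\end{proof}

\section{A Generic Construction via Shrinking the Domain}\label{sec:generic}

In this section we construct, in $r$ rounds, a weighted set of points that approximates the input distribution on every concept of a class $H$. We need $H$ to admit partitions of the following kind. (Sandwiching a concept between two simpler sets is a classical idea, and was used for distributed learning of halfspaces in~\cite{BKMS21}.)

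\begin{definition}\label{def:partition}
Let $H$ be a class over $X$, let $A\geq1$ be a constant, let $t\geq2$ be an integer, and denote $\kappa=At^{1-1/m}$. A {\em $t$-partition} of $U\subseteq X$ consists of a partition of $U$ into nonempty blocks $B_1,\dots,B_s$ with $s\leq t$, and a list $\LLL$ of at most $t^A$ pairs $(I,E)$ of disjoint subsets of $[s]$, such that:
\begin{enumerate}[itemsep=1pt]
\item For every $h\in H$, some $(I,E)\in\LLL$ satisfies $\bigcup_{i\in I}B_i\subseteq h\cap U\subseteq\bigcup_{i\in I\cup E}B_i$.
\item In every pair, $|E|\leq\kappa$, and $I$ is a union of at most $\kappa$ intervals.
\item If $|U|>t$, then every block has at most $A|U|/t$ points. If $|U|\leq t$, then $E=\emptyset$ in every pair.
\end{enumerate}
\end{definition}

We think of $I$ as the blocks inside $h$, and of $E$ as the undecided blocks. The construction appears as algorithm \texttt{ShrinkAndSettle}. It allows a user to hold a special symbol $\bot$ that belongs to no concept. Every user speaks once, through the protocol of Lemma~\ref{lem:intervals}, so the algorithm is $\eps$-locally private.

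\begin{algorithm}[t]
\caption{\bf\texttt{ShrinkAndSettle}}

{\bf Settings:} A class $H$ over a domain $X$ of size $N$, such that every $U\subseteq X$ has a $t$-partition for every $t\geq2$.

\smallskip
{\bf Input:} $n$ users holding independent samples from a distribution $\DDD$ over $X\cup\{\bot\}$, and parameters $r,\alpha,\eps$.

\begin{enumerate}[leftmargin=15pt,rightmargin=10pt,itemsep=1pt]
\item Set $\tau=\alpha/(5r)$, $K=N^{1/(m+r-1)}$, $t=\lceil(A^2K/\tau)^m\rceil$, and $U_1=X$.
\item For $j=1$ to $r$
\begin{enumerate}
\item Compute and publish a $t$-partition $B_1,\dots,B_s,\LLL$ of $U_j$.
\item Run the protocol of Lemma~\ref{lem:intervals} on $\lfloor n/r\rfloor$ new users. The input of a user is the index of her block, or $0$ if her sample is not in $U_j$. Let $\hat\pi$ denote the estimates.
\item\label{step:greedy} Set $W=\emptyset$. While some $(I,E)\in\LLL$ has $\hat\pi(E\setminus W)>2\tau$, add $E$ to $W$.
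\item\label{step:LP} By linear programming, find weights $v_i\geq0$ for $i\in[s]\setminus W$ such that for all $(I,E)\in\LLL$,
$$|v(I\setminus W)-\hat\pi(I\setminus W)|\leq\tau\qquad\text{and}\qquad v(E\setminus W)\leq3\tau.$$
If there are none, set $v=0$.
\item Let $\nu_j$ place weight $v_i$ on one point of $B_i$ for each $i\notin W$. Set $U_{j+1}=\bigcup_{i\in W}B_i$.
\end{enumerate}
\item Return the measure $\nu=\nu_1+\dots+\nu_r$.
\end{enumerate}
\end{algorithm}

Consider one round, and let $\pi(i)=\DDD(B_i)$. Call a set of indices {\em relevant} if it equals $I\setminus W'$ or $E\setminus W'$, where $(I,E)\in\LLL$ and $W'$ is a union of at most $1/\tau$ of the undecided sets in $\LLL$. The round is {\em good} if $\hat\pi$ is within $\tau$ of $\pi$ on every relevant set.

\begin{claim}\label{claim:round}
Suppose that round $j$ is good. Then $|\nu_j(h)-\DDD(h\cap(U_j\setminus U_{j+1}))|\leq5\tau$ for every $h\in H$. Moreover, $|U_{j+1}|\leq|U_j|/K$, and if $|U_j|\leq t$ then $U_{j+1}=\emptyset$.
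\end{claim}

\begin{proof}
As long as at most $1/\tau$ sets have been added in Step~\ref{step:greedy}, the sets examined there are relevant, and so each addition increases $\pi(W)$ by more than $\tau$. As $\pi(W)\leq1$, fewer than $1/\tau$ sets are added. When the loop ends, $\pi(E\setminus W)\leq3\tau$ for every pair in $\LLL$. Hence $\pi$ itself is feasible in Step~\ref{step:LP}, and the solution that is found satisfies $|v(I\setminus W)-\pi(I\setminus W)|\leq2\tau$ for every pair.

Fix $h\in H$, and let $(I,E)$ be its pair from Definition~\ref{def:partition}. Then
$$0\leq\DDD(h\cap(U_j\setminus U_{j+1}))-\pi(I\setminus W)\leq3\tau\qquad\text{and}\qquad0\leq\nu_j(h)-v(I\setminus W)\leq3\tau,$$
which proves the first assertion. If $|U_j|\leq t$, then all undecided sets are empty, and so is $W$. Otherwise,
$$|U_{j+1}|\leq\frac\kappa\tau\cdot\frac{A|U_j|}t=\frac{A^2|U_j|}{\tau t^{1/m}}\leq\frac{|U_j|}K.\qedhere$$
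\end{proof}

\begin{theorem}\label{thm:generic}
With probability at least $1-\beta$, the output of \texttt{ShrinkAndSettle} satisfies $|\nu(h)-\DDD(h)|\leq\alpha$ for all $h\in H$, for a suitable
$$n=O\left(N^{\frac{m-1}{m+r-1}}\cdot\frac{r^{m+4}}{\alpha^{m+3}\eps^2}\cdot\log^4\frac{Nr}{\alpha\beta}\right).$$
\end{theorem}

\begin{proof}
The partition of a round is fixed before the users of that round speak. It has $t^{O(1/\tau)}$ relevant sets, each a union of at most $2\kappa/\tau$ intervals. By Lemma~\ref{lem:intervals} and a union bound, all rounds are good with probability at least $1-\beta$, provided that $n/r$ is a large enough multiple of
$$\frac{\kappa\log^3t}{\eps^2\tau^3}\left(\frac{\log t}\tau+\log\frac r\beta\right).$$
Since $\kappa=O((K/\tau)^{m-1})$, the stated $n$ suffices. If all rounds are good, then Claim~\ref{claim:round} gives $|U_r|\leq N/K^{r-1}=K^m\leq t$, and hence $U_{r+1}=\emptyset$. The sets $U_j\setminus U_{j+1}$ therefore partition $X$, and the total error is at most $5r\tau=\alpha$.
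\end{proof}

\section{Polygons and Polyhedra on the Grid}\label{sec:grid}

We now apply the generic construction with $X=[d]^m$ and $H=\cell$.

\begin{claim}\label{claim:exists}
For a constant $A$ depending only on $m$, every $U\subseteq[d]^m$ has a $t$-partition with respect to $\cell$, for every $t\geq2$.
\end{claim}

\begin{proof}
If $|U|>t$, take the blocks and their simplices from Theorem~\ref{thm:partition}. Otherwise let every point be a block and its own simplex, so that no simplex is ever crossed. Choose a representative point in each block, and order the blocks by applying Theorem~\ref{thm:path} to the representatives.

Let $h$ be an intersection of at most $2m+1$ halfspaces. Let $E$ consist of the blocks whose simplex is crossed by one of the bounding hyperplanes, and let $I$ consist of the other blocks whose representative is in $h$. Then $h$ is constant on every block outside $E$, and $|E|=O(t^{1-1/m})$. The representatives in $h$ form $O(t^{1-1/m})$ intervals, and deleting $E$ creates at most $|E|$ more.

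The position of a hyperplane relative to all the simplices is determined by the signs of $O(t)$ linear functions of its coefficients. So there are $t^{O(1)}$ pairs $(I,E)$, and they can be listed by enumerating the faces of an arrangement in the space of coefficients.
\end{proof}

\subsection{Computing the partitions efficiently}

As in~\cite{KMMS19}, we want the running time to be polynomial in $n$ and $\log d$, so we cannot afford to list the points of $U_j$. Instead, we {\em describe} a set of grid points by a list of rational hyperplanes, together with those faces of their arrangement whose grid points make up the set. Order the grid by the injective linear function ${\rm key}(p)=\sum_ip_id^{\,i}$. Theorem~\ref{thm:count} lets us count the points of a described set. By binary search on the key, we can also find its $i$th point, and hence sample from it.

\begin{claim}\label{claim:efficient}
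Given a description of $U$, a $t$-partition of $U$ (with a larger constant $A$) can be computed in expected time polynomial in $t$, $\log d$, and the length of the description. The blocks are described by adding to the description of $U$ a set of hyperplanes of total bit length $\poly(t,\log d)$.
\end{claim}

\begin{proof}
Let $f=O(t^m)$ bound the number of faces in the arrangement of the hyperplanes that define $t$ simplices. Let $M\geq t^2f$ be a sufficiently large polynomial in $t$ and $\log d$. If $|U|\leq M$, list $U$, apply Claim~\ref{claim:exists}, and add the hyperplane ${\rm key}(\cdot)={\rm key}(p)$ for every $p\in U$.

Otherwise, draw a uniformly random subset $P\subseteq U$ of size $M$. Intersections of $O(t)$ halfspaces define $N^{O(t)}$ subsets of the grid. By Hoeffding's inequality, with probability at least $1/2$ every such intersection $F$ satisfies
\begin{equation}\label{eq:approx}
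\frac{|U\cap F|}{|U|}\leq\frac{|P\cap F|}M+\frac1{tf}.
\end{equation}
Apply Theorem~\ref{thm:partition} to $P$ with parameter $t-1$, and consider the faces $F$ of the arrangement of the hyperplanes defining the simplices $\Delta_i$. For each face that meets $P$, go over $U\cap F$ in order of keys, and give $\lfloor|U\cap F|\cdot|P_i\cap F|/|P\cap F|\rfloor$ consecutive points to block $B_i$, for each $i$. All remaining points of $U$ form one extra block. This uses $O(tf)$ new hyperplanes.

A face that meets $P_i$ is contained in $\Delta_i$, so $B_i\subseteq\Delta_i$. When~\eqref{eq:approx} holds, summing over the faces gives $|B_i|\leq|U|\cdot(|P_i|/M+1/t)=O(|U|/t)$, and the extra block has at most $|U|/t+tf\leq2|U|/t$ points. We check these size bounds by counting, and draw a new $P$ if they fail. Finally, we discard empty blocks and continue as in Claim~\ref{claim:exists}, placing the extra block last and adding it to every set $E$.
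\end{proof}

After $r$ rounds we have accumulated hyperplanes of total bit length $r\cdot\poly(t,\log d)$, and their arrangement has polynomial size. Hence \texttt{ShrinkAndSettle} runs in expected time $\poly(n,\log d)$.

\subsection{From weighted points to a hypothesis}

It remains to learn from the output of \texttt{ShrinkAndSettle}, which costs no further privacy and no further rounds. We use a weighted form of the greedy algorithm of Bshouty et al.~\cite{BGMST98}, which chooses hyperplanes that separate pairs of oppositely labeled examples.

\begin{theorem}\label{thm:upper}
For every $r\geq1$ there is an $r$-round $\eps$-locally private $(\alpha,\beta)$-PAC learner for $\comb_k$ over $[d]^m$ with sample complexity
$$n=\frac1{\eps^2}\cdot N^{\frac{m-1}{m+r-1}}\cdot\poly\left(k,\frac1\alpha,\log\frac d\beta\right)$$
and expected running time $\poly(n,\log d)$. Neither polynomial depends on $r$.
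\end{theorem}

\begin{proof}
We may assume that $r\leq\lceil\log_2N\rceil$, since at that value $N^{1/(m+r-1)}\leq2$. Let $\eta=c_0(\alpha/k^m)^3$ for a small constant $c_0$. For each label $\sigma$, run \texttt{ShrinkAndSettle} with accuracy $\eta$ and failure probability $\beta/2$ on half of the users, where a user with the other label plays $\bot$. The two runs share their rounds. Assume that both succeed.

Together the runs give a measure on $X\times\{\pm1\}$. Its total mass is within $2\eta$ of $1$, because $X\in\cell$. After normalization we obtain a distribution $\tilde\DDD$, supported on at most $2rt$ examples, that is within $3\eta$ of $\DDD$ on every set $h\times\{\sigma\}$ with $h\in\cell$. Applying Observation~\ref{obs:triangulate} to a hypothesis and to its complement gives
\begin{equation}\label{eq:transfer}
|\error_{\tilde\DDD}(h)-\error_\DDD(h)|=O(\ell^m\eta)\qquad\text{for all $\ell\geq1$ and all }h\in\comb_\ell.
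\end{equation}
In particular, the target concept has error $e_0=O(k^m\eta)$ on $\tilde\DDD$.

Given a set of halfspaces, let $\Psi$ be the probability that two independent examples from $\tilde\DDD$ have different labels and are separated by none of the halfspaces. Starting from the empty set, we add the halfspace that decreases $\Psi$ the most, and repeat this $\ell=\lceil k\ln(1/\eta)\rceil$ times. Each step is efficient, as halfspaces split the support of $\tilde\DDD$ in polynomially many ways.

If a pair with different labels is not separated by any of the $k$ halfspaces of the target, then the target errs on one of its two examples. Such pairs have probability at most $2e_0$. Hence each step decreases $\Psi$ by at least $(\Psi-2e_0)/k$, and at the end $\Psi\leq2e_0+\eta=O(\ell^m\eta)$.

The chosen halfspaces divide the grid into $O(\ell^m)$ regions. Let $a_F$ and $b_F$ be the $\tilde\DDD$-masses of the two labels in region $F$, so that $\Psi=2\sum_Fa_Fb_F$. We output the hypothesis $h\in\comb_\ell$ that gives each region its majority label. By the Cauchy--Schwarz inequality,
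$$\error_{\tilde\DDD}(h)=\sum_F\min\{a_F,b_F\}\leq\sum_F\sqrt{a_Fb_F}=O\big(\sqrt{\ell^m\Psi}\big)=O(\ell^m\sqrt\eta).$$
By~\eqref{eq:transfer}, $\error_\DDD(h)=O(\ell^m\sqrt\eta)=O(k^m\eta^{1/3})$, which is at most $\alpha$ when $c_0$ is small enough.
\end{proof}

\begin{remark}
Inequality~\eqref{eq:transfer} does not assume that the labels are consistent with any concept. So if running time is not a concern, minimizing $\error_{\tilde\DDD}$ gives a proper agnostic learner for every subclass of $\comb_k$, with the same numbers of users and rounds.
\end{remark}

\section{A Matching Lower Bound}\label{sec:lower}

We start with an informal overview. The target hyperplane is the last in a random sequence $\theta_1,\dots,\theta_{r+1}$, in which each step is $K$ times smaller than the one before. With each $\theta_j$ we associate a distribution $\DDD_j$ that depends only on $\theta_1,\dots,\theta_j$, and the actual data comes from $\DDD_{r+1}$. We show that a test chosen without knowledge of the $j$th step has nearly the same expectation under $\DDD_j$ as under $\DDD_{r+1}$: the mean squared difference is about $K^{-(m-1)}$. By Lemma~\ref{lem:KL}, if there are far fewer than $K^{m-1}$ users, then the messages of round $j$ can be generated from $\DDD_j$. The hypothesis is then independent of the last step, and this step is enough to hide the labels.

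We now fix notation. Rescale the grid to $X=\{\frac1d,\frac2d,\dots,1\}^m$, and write its points as $p=(x,y)$. We call $x\in\R^{m-1}$ the {\em column} of $p$ and $y\in\R$ its {\em height}, and we denote $\bar x=(x,1)$. A vector $\theta\in\R^m$ represents the hyperplane $y=\langle\theta,\bar x\rangle$, and $u_p(\theta)=y-\langle\theta,\bar x\rangle$ is the height of $p$ above it.

Let $K=N^{1/(m+r-1)}$, so that $K\leq d$, and assume for now that $K\geq2$. Fix a $C^\infty$ probability density $\rho$ supported in the unit $\ell_1$-ball of $\R^m$. Draw $\xi_1,\dots,\xi_{r+1}$ independently from $\rho$, and set
$$w_j=\tfrac18K^{-j},\qquad\theta_0=(0,\dots,0,\tfrac12),\qquad\theta_j=\theta_{j-1}+w_{j-1}\xi_j.$$
For $i>j$ we have $\|\theta_i-\theta_j\|_1\leq2w_j$. In particular, $\langle\theta_j,\bar x\rangle\in[\frac14,\frac34]$ in every column.

\subsection{Testing a random hyperplane}

We first record how a random hyperplane meets one or two columns.

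\begin{claim}\label{claim:density}
Let $x\neq x'$ be columns, let $s=\|x-x'\|_2$, and write $p=(x,y)$ and $p'=(x',y')$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For $\xi\sim\rho$, the pair $(\langle\xi,\bar x\rangle,\langle\xi,\bar x'\rangle)$ has a smooth density $R(v,v')$. It vanishes unless $|v|\leq1$ and $|v-v'|\leq s$, and $|\partial_v^\ell\partial_{v'}^\ell R|=O(s^{-1-2\ell})$ for $0\leq\ell\leq m-1$.
\item For $j\geq1$ and nonnegative measurable functions $f_1$ on $\R$ and $f_2$ on $\R^2$,
$$\E\sum_yf_1(u_p(\theta_j))\leq O(d)\int f_1\qquad\text{and}\qquad\E\sum_{y,y'}f_2(u_p(\theta_j),u_{p'}(\theta_j))\leq O(d^2)\iint f_2.$$
\end{enumerate}
\end{claim}

\begin{proof}
(a) Write $\xi=(a,b)$ with $b\in\R$, and let $V$ be an orthogonal matrix whose first row is $(x'-x)/s$. The linear map $(a,b)\mapsto(\langle a,x\rangle+b,Va)$ has determinant $\pm1$, and both it and its inverse have norm $O(1)$. So the first two coordinates of the image of $\xi$ have a smooth density $R^*$, supported in $[-1,1]^2$, whose derivatives of order at most $2m$ are $O(1)$ uniformly in $x$ and $x'$. The assertion follows from $R(v,v')=s^{-1}R^*(v,(v'-v)/s)$ and $s\leq\sqrt m$.

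(b) The vector $\theta_j$ is the sum of $\xi_1/8$ and an independent vector. By the proof of (a), $\langle\theta_j,\bar x\rangle$ therefore has density $O(1)$, which gives the first bound. Similarly, $(\langle\theta_j,\bar x\rangle,\langle\theta_j,\bar x'\rangle)$ has a density $R_j(v,v')=O(1/s)$. This density vanishes unless $|v-v'|\leq s$, because $\|\theta_j-\theta_0\|_1\leq1/4$. The second expectation equals
$$\iint f_2(u,u')\sum_{y,y'}R_j(y-u,y'-u')\;{\rm d}u\,{\rm d}u'.$$
For fixed $u,u'$, at most $d(2ds+1)\leq3d^2s$ terms of the sum are nonzero, where we used $s\geq1/d$. So the sum is $O(d^2)$.
\end{proof}

The differences between our distributions will be signed measures that are concentrated near a hyperplane and have vanishing moments in every column. For an interval $I$, let $\bx_I$ be the function that equals $1/|I|$ on $I$ and $0$ elsewhere.

\begin{definition}
A {\em profile} of {\em order} $\ell$, {\em radius} $b$, and {\em resolution} $\omega$ is a family $g$ of measurable functions $g_x:\R\to\R$, one for each column, such that:
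\begin{enumerate}[itemsep=1pt]
\item $\int u^ig_x(u)\,{\rm d}u=0$ for $0\leq i<\ell$.
\item $g_x$ vanishes outside $[-b,b]$.
\item $|g_x|$ is bounded by a nonnegative combination, of total weight at most $4$, of functions $\bx_I$ with $|I|\geq\omega$.
\end{enumerate}
For a hyperplane $\theta$ and a test $\phi$ on $X$, we denote $Y(g,\theta,\phi)=\frac1N\sum_{p=(x,y)\in X}\phi(p)\,g_x(u_p(\theta))$.
\end{definition}

The next lemma is the main estimate. It is a discrete counterpart of the smoothing property of the Radon transform (see~\cite{Nat86}). Note that it allows $\omega$ to be much smaller than the grid spacing $1/d$.

\begin{lemma}\label{lem:smoothing}
Let $1\leq j\leq r+1$, $1\leq\ell\leq m-1$, and $0<\zeta\leq1$. Let $g$ be a random profile of order $\ell$, radius $\zeta w_{j-1}$, and resolution $\omega$, and let $\phi$ be a random test. If $g$, $\xi_j$, and the pair $(\theta_{j-1},\phi)$ are mutually independent, then
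$$\E\big[Y(g,\theta_j,\phi)^2\big]=O\left(\Big(\zeta+\frac1d\Big)^\ell+\frac1{N\omega}\right).$$
\end{lemma}

\begin{proof}
By independence we may fix $g$. Expand the square, take the expectation over $\xi_j$ first, and use $|\phi|\leq1$. This bounds the left-hand side by $N^{-2}\sum_{x,x'}\Gamma(x,x')$, where
$$\Gamma(x,x')=\E_{\theta_{j-1}}\sum_{y,y'}\Big|\E_{\xi_j}\big[g_x(u_p(\theta_j))\,g_{x'}(u_{p'}(\theta_j))\big]\Big|.$$
We distinguish three cases according to $s=\|x-x'\|_2$.

\paragraph{Case (a): $s=0$.} An interval of length $|I|$ contains at most $d|I|+1$ heights. Hence $\sum_y|g_x(u_p(\theta_j))|\leq4(d+1/\omega)$ always. By Claim~\ref{claim:density}(b), the expectation of this sum is $O(d)$. So $\Gamma(x,x)=O(d^2+d/\omega)$, and the $d^{m-1}$ columns together contribute $O(d^{1-m}+1/(N\omega))$.

\paragraph{Case (b): $0<s\leq\zeta$.} Claim~\ref{claim:density}(b), with $f_2(u,u')=|g_x(u)g_{x'}(u')|$, gives $\Gamma(x,x')=O(d^2)$.

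\paragraph{Case (c): $s>\zeta$.} Write $w=w_{j-1}$, $U=u_p(\theta_{j-1})$, and $U'=u_{p'}(\theta_{j-1})$. The expectation over $\xi_j$ equals
\begin{equation}\label{eq:pair}
\frac1{w^2}\iint g_x(u)\,g_{x'}(u')\,R\left(\frac{U-u}w,\frac{U'-u'}w\right){\rm d}u\,{\rm d}u'.
\end{equation}
For any smooth $\psi$, subtracting its Taylor polynomial of degree $\ell-1$ at $0$ shows that $|\int g_x\psi|\leq4(\zeta w)^\ell\sup|\psi^{(\ell)}|$. We apply this in $u$ and then in $u'$. By Claim~\ref{claim:density}(a), the absolute value of~\eqref{eq:pair} is $O(w^{-2}\zeta^{2\ell}s^{-1-2\ell})$.

Moreover, \eqref{eq:pair} vanishes unless $|U|\leq2w$ and $|U-U'|\leq sw+2\zeta w\leq3sw$. This region has area $24sw^2$, and the expected number of pairs $(y,y')$ for which $(U,U')$ falls in it is $O(d^2sw^2)$. For $j\geq2$ this follows from Claim~\ref{claim:density}(b). For $j=1$ we have $w=1/8$ and $U-U'=y-y'$, so there are at most $3d^2s$ such pairs. We conclude that $\Gamma(x,x')=O(d^2(\zeta/s)^{2\ell})$.

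\medskip
It remains to sum cases (b) and (c). There are $N^2/d^2$ pairs of columns, so their contribution is at most a constant times the average of $\min\{1,(\zeta/s)^{2\ell}\}$ over all pairs. Let $z=\zeta+1/d$. For $i\geq0$, the fraction of pairs with $s\leq2^iz$ is $O(\min\{1,2^iz\}^{m-1})=O((2^iz)^\ell)$. The average is therefore $O(\sum_{i\geq0}2^{-2\ell i}(2^iz)^\ell)=O(z^\ell)$. Since also $d^{1-m}\leq z^\ell$, the lemma follows.
\end{proof}

\subsection{The hard distribution}

To use Lemma~\ref{lem:smoothing} with $\ell=m-1$, we must move the examples from one hyperplane to the next without changing their first $m-1$ moments in any column. Moment cancellation is a familiar tool, both in discrepancy lower bounds~\cite{Ale90} and in one-round lower bounds~\cite{DF20}. Here it has to hold at all $r$ scales at once, while the measure stays nonnegative, remains consistent with one halfspace, and keeps most of its mass at the finest scale.

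Let $\psi_0,\dots,\psi_{m-2}$ be polynomials on $[1,2]$ such that $\int_1^2z^{i'}\psi_i(z)\,{\rm d}z$ is $1$ if $i=i'$ and $0$ otherwise, for $0\leq i,i'\leq m-2$. Extend them by zero outside $[1,2]$, and let $C_0=4\sum_i\sup|\psi_i|\geq4$. Let $\gamma\leq1/8$ be a small positive constant, to be chosen later. Until it is chosen, constants in $O(\cdot)$ do not depend on it. Set
$$\lambda=\gamma/r,\qquad L=C_0/\lambda,\qquad\omega=\gamma w_r,\qquad\eta=(L/K)^{m-1}.$$
In this subsection we assume that $K\geq L/\gamma$. As $N\omega=\gamma K^{m-1}/8$ and $L\geq1/\gamma$, we have
\begin{equation}\label{eq:params}
\frac1d\leq\frac LK\leq\gamma\qquad\text{and}\qquad\frac1{N\omega}\leq8\eta\leq8\gamma.
\end{equation}

Fix a column $x$ and a label $\sigma\in\{\pm1\}$, and let $y_j=\langle\theta_j,\bar x\rangle$. We define functions of a real variable $y$. For $1\leq j\leq r$, the {\em slab} and the {\em guard} of level $j$ are
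$$S_j(y)=(1-j\lambda)\cdot\bx_{[\omega,2\omega]}\big(\sigma(y-y_j)\big)\qquad\text{and}\qquad G_j(y)=\lambda\cdot\bx_{[Lw_j,2Lw_j]}\big(\sigma(y-y_j)\big).$$
For the last level, let $S_{r+1}(y)=(1-r\lambda)\cdot\bx_{[\omega,2\omega]}(\sigma(y-y_{r+1}))$ and $G_{r+1}=0$.

In passing from level $j\leq r$ to level $j+1$, we replace $S_j$ with $S_{j+1}+G_{j+1}$. The difference $J_j=S_{j+1}+G_{j+1}-S_j$ satisfies $\int J_j=0$ and $\int|J_j|\leq2$. It vanishes unless $|y-y_j|\leq2w_j$, because each of $|y_{j+1}-y_j|$, $2\omega$, and $2Lw_{j+1}$ is at most $w_j$. We cancel its moments by perturbing the guard of level $j$. With $z=\sigma(y-y_j)/(Lw_j)$, define the {\em patch}
$$P_j(y)=-\frac1{Lw_j}\sum_{i=0}^{m-2}a_i\psi_i(z),\qquad\text{where}\qquad a_i=\int z^iJ_j(y)\,{\rm d}y.$$

\begin{observation}\label{obs:patch}
The function $J_j+P_j$ is orthogonal to all polynomials of degree at most $m-2$, and $|P_j|\leq G_j$.
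\end{observation}

\begin{proof}
By the choice of the $\psi_i$, we have $\int z^iP_j(y)\,{\rm d}y=-a_i$. Next, $a_0=0$, and $|a_i|\leq2(2/L)^i\leq4/L$ for $i\geq1$. So $|P_j|\leq\frac{C_0}L\cdot\frac1{Lw_j}=\frac\lambda{Lw_j}$ when $z\in[1,2]$, and $P_j=0$ elsewhere.
\end{proof}

This is the reason for placing the guard $L$ times farther out than the change it has to hide. At that distance a mass of $\gamma/r$ suffices, so all the guards together are light. (In the plane the patches are zero.)

For $1\leq j\leq r+1$, define
$$F_j=S_j+\sum_{i=1}^jG_i+\sum_{i=1}^{j-1}P_i\qquad\text{and}\qquad\mu_j\big((x,y),\sigma\big)=\frac{F_j(y)}{2N},$$
where $F_j$ is the function for column $x$ and label $\sigma$. By Observation~\ref{obs:patch}, $\mu_j$ is a nonnegative measure on $X\times\{\pm1\}$. It depends only on $\xi_1,\dots,\xi_j$. Let $M_j$ be its total mass, and let $\DDD_j=\mu_j/M_j$. If $M_j=0$, let $\DDD_j$ be a fixed point mass.

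The distribution $\DDD_{r+1}$ is consistent with a halfspace, since $\sigma(y-y_{r+1})>0$ on the support of $\mu_{r+1}$. Indeed, this quantity is at least $\omega$ on the slab, and at least $Lw_i-2w_i$ on the guard of level $i$.

\begin{claim}\label{claim:hidden}
Let $1\leq j\leq r$, and let $\phi$ be a random test on $X\times\{\pm1\}$ such that $(\theta_{j-1},\phi)$ is independent of $(\xi_j,\dots,\xi_{r+1})$. Then $\E[(\mu_{r+1}(\phi)-\mu_j(\phi))^2]=O(\eta)$.
\end{claim}

\begin{proof}
For each column and label we have
$$F_{r+1}-F_j=\sum_{i=j}^r(J_i+P_i)=S_{r+1}-S_j+\sum_{i=j+1}^rG_i+\sum_{i=j}^rP_i.$$
Let $g^\sigma_x$ be this difference, viewed as a function of $u=y-y_j$. It depends only on $\xi_{j+1},\dots,\xi_{r+1}$. By the first expression and Observation~\ref{obs:patch}, its moments of degree at most $m-2$ vanish. By the second expression, it vanishes unless $|u|\leq2Lw_j+2w_j\leq3Lw_j$, and it is bounded in absolute value by boxes of length at least $\omega$ and total weight at most $2+2r\lambda\leq4$. So $g^\sigma$ is a profile of order $m-1$, radius $(3L/K)w_{j-1}$, and resolution $\omega$. Since
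$$\mu_{r+1}(\phi)-\mu_j(\phi)=\tfrac12\sum_\sigma Y\big(g^\sigma,\theta_j,\phi(\cdot,\sigma)\big),$$
the claim follows from Lemma~\ref{lem:smoothing} and~\eqref{eq:params}.
\end{proof}

Let $\GGG$ be the event that $M_{r+1}\geq1/2$.

\begin{claim}\label{claim:mass}
The event $\GGG$ has probability $1-O(\gamma)$.
\end{claim}

\begin{proof}
Every column has exactly one height in $[y_1,y_1+1/d)$, so $\frac1N\sum_p\bx_{[0,1/d)}(u_p(\theta_1))=1$. Also, $F_1=S_1+G_1$ has integral $1$. Therefore $M_1-1=\frac12\sum_\sigma Y(g^\sigma,\theta_1,1)$, where $g^\sigma_x(u)=F_1(y_1+u)-\bx_{[0,1/d)}(u)$. This is a deterministic profile of order $1$, radius $\gamma=8\gamma w_0$, and resolution $\min\{\omega,1/d\}$. Lemma~\ref{lem:smoothing} and~\eqref{eq:params} give $\E[(M_1-1)^2]=O(\gamma)$. Claim~\ref{claim:hidden} with $\phi=1$ gives $\E[(M_{r+1}-M_1)^2]=O(\gamma)$. Now apply Markov's inequality to $(M_{r+1}-1)^2$.
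\end{proof}

\begin{claim}\label{claim:blind}
Let $h$ be a random hypothesis such that $(\theta_r,h)$ is independent of $\xi_{r+1}$. For every $\alpha<1/2$,
$$\Pr\big[\GGG\text{ and }\error_{\DDD_{r+1}}(h)\leq\alpha\big]=O\left(\frac{\sqrt\gamma}{1/2-\alpha}\right).$$
\end{claim}

\begin{proof}
Let $Z=\sum_{p,\sigma}\mu_{r+1}(p,\sigma)\cdot\sigma h(p)$. On the event $\GGG$ we have $\error_{\DDD_{r+1}}(h)=\frac12-\frac Z{2M_{r+1}}\geq\frac12-|Z|$. By Markov's inequality it suffices to show that $\E|Z|=O(\sqrt\gamma)$.

The slabs contribute $\frac{1-\gamma}2Y(g,\theta_{r+1},h)$ to $Z$, where $g_x=\bx_{[\omega,2\omega]}-\bx_{[-2\omega,-\omega]}$. This is a profile of order $1$, radius $2\gamma w_r$, and resolution $\omega$. By Lemma~\ref{lem:smoothing} and~\eqref{eq:params}, the contribution has second moment $O(\gamma)$. The guards and patches contribute, in absolute value, at most twice the mass of the guards. By Claim~\ref{claim:density}(b), the expectation of this mass is $O(r\lambda)=O(\gamma)$.
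\end{proof}

\subsection{Simulating the protocol}

We now combine these claims with Lemma~\ref{lem:KL}.

\begin{theorem}\label{thm:lower}
For every $m\geq2$ and $\alpha<1/2$ there is $c>0$ such that the following holds for all $d$, $r$, and $\eps\leq1$. Every $r$-round $\eps$-locally private $(\alpha,\frac13)$-PAC learner for halfspaces over $[d]^m$ has sample complexity
$$n\geq\frac c{\eps^2}\cdot\max\left\{1,\;\frac1{r^m}\cdot N^{\frac{m-1}{m+r-1}}\right\}.$$
\end{theorem}

\begin{proof}
We first show that $n=\Omega(1/\eps^2)$. Fix a point $p$, and compare the execution in which all users hold $(p,+1)$ with the one in which all hold $(p,-1)$. The learner tells them apart, so the KL divergence between their transcripts is $\Omega(1)$. The probability of a transcript is a product over users, so this divergence is a sum of $n$ terms. The $i$th term is the divergence caused by changing only the label of user $i$ in the first execution. By privacy it is at most $\eps(e^\eps-1)\leq2\eps^2$, and the bound follows.

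Choose $\gamma$, depending only on $m$ and $\alpha$, so that the bounds in Claim~\ref{claim:mass} (on the probability that $\GGG$ fails) and in Claim~\ref{claim:blind} sum to at most $1/3$. Then $L=\Theta(r)$. If $K<L/\gamma$, then $K^{m-1}/r^m=O(1)$ and we are done. So assume that $K\geq L/\gamma$.

In the {\em real} experiment we draw $\vec\xi=(\xi_1,\dots,\xi_{r+1})$ and run the learner on independent samples from $\DDD_{r+1}$. It succeeds with probability at least $2/3$, and we fix its public coins so that this remains true. In the notation of Lemma~\ref{lem:KL}, given $\vec\xi$ and the transcript $T$ of the earlier rounds, the messages of round $j$ are drawn independently from the distributions $Q^{i,T}_{\DDD_{r+1}}$. In the {\em simulated} experiment we draw them from $Q^{i,T}_{\DDD_j}$ instead.

In the simulated experiment, the first $j$ rounds depend on $\vec\xi$ only through $\xi_1,\dots,\xi_j$. In particular, Claim~\ref{claim:blind} applies to the simulated hypothesis. Let $\delta(\vec\xi)$ be the total variation distance between the real and the simulated transcripts, given $\vec\xi$. By the choice of $\gamma$,
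\begin{equation}\label{eq:far}
\E\big[\mathbf 1_\GGG\cdot\delta(\vec\xi)\big]\geq\tfrac23-\tfrac13=\tfrac13.
\end{equation}

We next bound this expectation from above. By Pinsker's inequality, the chain rule for the divergence of the simulated transcript from the real one, and Lemma~\ref{lem:KL},
$$\delta(\vec\xi)^2\leq O(\eps^2)\cdot\sum_{j=1}^r\sum_{i=1}^n\E_{T}\,\E_{\phi\sim\Phi^{i,T}}\big[(\DDD_{r+1}(\phi)-\DDD_j(\phi))^2\big].$$
Here $T$ is the {\em simulated} transcript of the first $j-1$ rounds, given $\vec\xi$. Thus, when $\vec\xi$ is random, the pair $(\theta_{j-1},\phi)$ is independent of $(\xi_j,\dots,\xi_{r+1})$. We also have the identity
$$M_{r+1}\cdot(\DDD_{r+1}(\phi)-\DDD_j(\phi))=(\mu_{r+1}(\phi)-\mu_j(\phi))-(M_{r+1}-M_j)\cdot\DDD_j(\phi).$$
On the event $\GGG$, it implies that
$$(\DDD_{r+1}(\phi)-\DDD_j(\phi))^2\leq8(\mu_{r+1}(\phi)-\mu_j(\phi))^2+8(M_{r+1}-M_j)^2.$$
By Claim~\ref{claim:hidden}, applied to $\phi$ and to the constant test, the right-hand side has expectation $O(\eta)$. Therefore $\E[\mathbf 1_\GGG\cdot\delta(\vec\xi)^2]=O(nr\eps^2\eta)$. By~\eqref{eq:far} this expectation is at least $1/9$, and so
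$$n=\Omega\left(\frac1{r\eps^2\eta}\right)=\Omega\left(\frac{K^{m-1}}{r^m\eps^2}\right).\qedhere$$
\end{proof}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:upper} with $k=1$ and Theorem~\ref{thm:lower}. Indeed, if $r\leq\log_2N$ then the factor $r^m$ is polylogarithmic in $d$, and if $r>\log_2N$ then $N^{(m-1)/(m+r-1)}=O(1)$.

\begin{proof}[Proof of Corollary~\ref{cor:cube}]
Fix $m$, and let $d=2^{\lfloor b/m\rfloor}$. Writing coordinates in binary embeds $[d]^m$ in $\{0,1\}^b$, and every halfspace over the grid is the restriction of a halfspace over the cube. As $N\geq2^{b-m}$, Theorem~\ref{thm:lower} gives $n=\Omega(2^{b(m-1)/(m+r-1)})$. Since $m$ is arbitrary, $n\geq2^{(1-o(1))b}$.

For the upper bound, apply Lemma~\ref{lem:intervals} to the $2^{b+1}$ labeled points. There are $2^{O(b^2)}$ halfspaces over the cube, so $2^b\cdot\poly(b)$ users suffice to estimate all of their errors to within $\alpha/2$ in one round.
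\end{proof}

\section{Conclusion and Future Work}

We determined, up to polylogarithmic factors, how the sample complexity of locally private learning of halfspaces depends on the size of the grid and on the number of rounds, in every fixed dimension. The same tradeoff is achieved efficiently for unions of polygons and for all Boolean combinations of halfspaces.

We did not optimize the polynomial dependence on $k$ and $1/\alpha$, and its degree is large. In the central model the dependence on $k$ is nearly linear~\cite{KMMS19}, and it would be interesting to find the right dependence in the local model. Our constants also grow quickly with the dimension, so the tradeoff is not determined when $m$ grows with $d$. Finally, our lower bound is stated for pure local privacy. We leave open the corresponding tradeoff in models that lie between the local and the central one, such as protocols in which the server sees only a noisy sum of the reports in each round.

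\end{document}
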